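# Leader controls without a saddle point in robust Stackelberg control of the two-dimensional Navier–Stokes equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the robust Stackelberg strategy of Montoya and de Teresa, a follower and a disturbance answer each leader control with a saddle point of a zero-sum game. For a fixed leader control, such a point exists when two penalty parameters are large. We prove that, for the two-dimensional Navier–Stokes equations, no choice of large parameters serves all leader controls. We assume that the leader's region meets the observation region and that the target has bounded mean square near the final time. Whenever the disturbance penalty exceeds an explicit coercivity constant, the leader controls without a saddle point form an open subset of $L^2$ which is dense for the $L^q$ norm, $q<4/3$. The exponent is sharp. For large $R$, the threshold on the penalties needed to serve all leader controls of norm at most $R$ in $L^2(0,T;V')$ lies between $e^{cR^2}$ and $e^{CR^2}$. Above the coercivity constant, a saddle point in mixed strategies always exists.

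MSC 35Q30, 35Q93, 49J35, 91A65, 93C10

## 1. Introduction

Robust control treats an unknown perturbation as an opponent. The controller minimizes a cost, the perturbation maximizes it, and one looks for a saddle point. A Stackelberg strategy places another agent, the leader, above this game. The leader moves first and counts on the other two to reach their equilibrium. This description presupposes that there is an equilibrium whatever the leader does. We ask whether this is so for a viscous fluid.

Let $\Omega\subset\mathbb R^2$ be a smooth bounded connected open set, let $T>0$, and put $Q=\Omega\times(0,T)$. Let $\omega,\mathcal O,\mathcal O_d\subset\Omega$ be nonempty open sets, and let $\chi\in C^\infty(\overline\Omega)$ be positive in $\mathcal O$ and zero in $\Omega\setminus\mathcal O$. The state solves

$$
\begin{cases}
y_t-\Delta y+(y\cdot\nabla)y+\nabla p=h1_\omega+\chi v+\psi,\qquad \nabla\cdot y=0&\text{in }Q,\\
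y=0&\text{on }\partial\Omega\times(0,T),\\
y(\cdot,0)=y_0&\text{in }\Omega.
\end{cases}\tag{1.1}
$$

The leader chooses $h\in\mathcal H:=L^2(\omega\times(0,T))^2$, the follower chooses $v\in L^2(\mathcal O\times(0,T))^2$, and $\psi\in L^2(Q)^2$ is the disturbance.

Without a leader, the game was studied by Bewley, Temam and Ziane [3], who obtain saddle points by making the cost concave–convex with large penalties. Hernández-Santamaría and de Teresa [8] added a leader with a null controllability objective for heat equations. Montoya and de Teresa [11] did so for (1.1); see [6] for a recent stochastic counterpart. A related largeness condition identifies critical points with Nash equilibria in [2]. All these conditions are sufficient ones. For (1.1), the thresholds in [11, Lemma 2.4] are chosen after $h$, and we know of no earlier result showing that this dependence is necessary. Large leader controls have gained interest now that global controllability with no-slip walls has been obtained [9].

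The closest negative results concern a single player. Pighin [12] and Christof and Hafemeyer [4] show that nonlinear tracking problems have several minimizers for suitable targets. Here the target is prescribed, only a localized force varies, and it is existence that fails.

We use the usual spaces $H$ and $V$ of solenoidal fields [15], with $\|w\|_V=\|\nabla w\|_{L^2(\Omega)}$. We write $P$ for the Leray projector, $A$ for the Stokes operator, $\lambda_1$ for its first eigenvalue, and $Dz$ for the symmetric gradient of $z$. Controls are extended by zero. The norm of $L^2(Q)^2$ is $\|\cdot\|$, and that of $L^2(0,T;V')$ is $\|\cdot\|_*$.

### 1.1. The main problem

Given $\mu,\ell,\gamma>0$ and a target $y_d$, the cost of [11] is

$$
J_r(\psi,v;h)=\frac\mu2\iint_{\mathcal O_d\times(0,T)}|y-y_d|^2+\frac{\ell^2}2\iint_Q\chi|v|^2-\frac{\gamma^2}2\iint_Q|\psi|^2 .
$$

**Definition 1.1.** A pair $(\bar\psi,\bar v)$ is a *saddle point for $h$* if

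$$
J_r(\psi,\bar v;h)\le J_r(\bar\psi,\bar v;h)\le J_r(\bar\psi,v;h)\qquad\text{for all }\psi,v .
$$

We denote by $\mathcal N(\gamma,\ell)$ the set of $h\in\mathcal H$ for which there is no saddle point.

Put $\gamma_*=\sqrt\mu/\lambda_1$. For the Stokes system, $\gamma>\gamma_*$ makes the cost concave–convex, and $\mathcal N(\gamma,\ell)$ is empty. Our question is whether large $\gamma$ and $\ell$ also make it empty for (1.1).

Throughout the paper we assume

$$
\omega\cap\mathcal O_d\ne\emptyset,\qquad y_0\in V,\qquad \sup_{0<\tau\le T}\frac1\tau\int_{T-\tau}^T\!\int_{\mathcal O_d}|y_d|^2<\infty. \tag{1.2}
$$

The first condition comes from [11]. The last holds for the exponentially weighted targets used there, and for every $y_d\in L^\infty(0,T;L^2(\mathcal O_d)^2)$. The data need not be small, and $\omega$ may or may not meet $\mathcal O$.

**Theorem 1.1.** *Assume (1.2), and let $\gamma>\gamma_*$ and $\ell>0$. Then $\mathcal N(\gamma,\ell)$ is open in $\mathcal H$. It is dense in $\mathcal H$ for the $L^q(Q)$ norm, for every $1\le q<4/3$. Each $h\in\mathcal N(\gamma,\ell)$ satisfies*

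$$
0\le\sup_\psi\inf_vJ_r(\psi,v;h)<\inf_v\sup_\psi J_r(\psi,v;h)<\infty. \tag{1.3}
$$

The second theorem determines how fast the penalties must grow with the leader control.

**Theorem 1.2.** *Assume (1.2). There are $c,C,R_0>0$, independent of $\gamma$ and $\ell$, such that the following holds for $R\ge R_0$.*

*i) If $\gamma,\ell\ge e^{CR^2}$, every $h\in\mathcal H$ with $\|h\|_*\le R$, or with $\|h\|_{L^{4/3}(Q)}\le R$, has exactly one saddle point.*

*ii) If $2\gamma_*\le\gamma\le e^{cR^2}$ and $\ell\ge1$, some $h\in C_c^\infty(\omega\times(0,T))^2$ with $\|h\|_*\le R$ has no saddle point.*

Part i) is the argument of [3] with its constants tracked. It shows that Theorem 1.1 fails for $q=4/3$. Part ii) shows that the exponential produced by Gronwall's lemma in that argument has the right order.

The nonexistence proof has three steps.

- We show that, on a generic finite-dimensional family of leader controls, all saddle points for a given control have the same state in a disc of $\omega\cap\mathcal O_d$.
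- We use the unstable vortex of Vishik [16], in the compactly supported form of Albritton, Brué and Colombo [1], to build a small flow in that disc. Along this flow the gradient of the cost is too large for a saddle point.
- If saddle points always existed, a degree argument would let the leader anticipate the response and keep the equilibrium state near that flow. This is a contradiction.

The last step recalls the fixed point proofs of the convexity of Chebyshev sets [10].

Section 2 contains the basic estimates and the existence results. Sections 3, 4 and 5 carry out the three steps. Section 6 lists open problems, and two technical lemmas are proved in the Appendix.

## 2. The robust control problem

### 2.1. Characterization and a priori bounds

Let $W=L^2(0,T;D(A))\cap H^1(0,T;H)$. This space embeds in $C([0,T];V)$, and compactly in $L^2(0,T;V)$ and $L^4(Q)^2$. The gradient is bounded from $W$ to $L^4(Q)$.

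For $g\in L^2(Q)^2$, let $y(g)\in W$ solve (1.1) with right-hand side $g$. By the classical theory [15] and the implicit function theorem, the map $g\mapsto y(g)$ is smooth, bounded on bounded sets and weakly sequentially continuous. Moreover,

$$
\|y(t)\|_H^2+\int_0^t\|y\|_V^2\le\|y_0\|_H^2+\int_0^t\|g\|_{V'}^2. \tag{2.1}
$$

Put $B_yw=P[(y\cdot\nabla)w+(w\cdot\nabla)y]$, and let $G_ya$ be the solution of $w_t+Aw+B_yw=Pa$, $w(0)=0$. For $y\in W$, both $G_y$ and its adjoint are bounded from $L^2(Q)^2$ to $W$.

The functional

$$
F(g)=\frac\mu2\iint_{\mathcal O_d\times(0,T)}|y(g)-y_d|^2
$$

is smooth and weakly sequentially continuous. Its gradient $z=z(g)\in W$ solves

$$
-z_t+Az-2P[(Dz)y]=\mu P[(y-y_d)1_{\mathcal O_d}],\qquad z(T)=0. \tag{2.2}
$$

By the compact embeddings, $g_j\rightharpoonup g$ implies $z(g_j)\to z(g)$ in $L^2(Q)^2$. Differentiating once more gives the Hessian

$$
K=G_y^*\,m\,G_y,\qquad m=\mu1_{\mathcal O_d}I+2Dz. \tag{2.3}
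$$

Since $m\in L^4(Q)$, the operator $mG_y$ is compact on $L^2(Q)^2$. Thus $K$ is compact and self-adjoint.

We use the variable $u=\sqrt\chi\,v$ and let it range over all of $L^2(\mathcal O\times(0,T))^2$. The cost becomes

$$
J(\psi,u)=F(h+\psi+\sqrt\chi\,u)+\frac{\ell^2}2\|u\|^2-\frac{\gamma^2}2\|\psi\|^2 .
$$

At a saddle point of $J$, with total force $g$,

$$
\gamma^2\psi=z(g),\qquad \ell^2u=-\sqrt\chi\,z(g),\qquad g=h+\kappa z(g),\quad \kappa:=\gamma^{-2}-\ell^{-2}\chi. \tag{2.4}
$$

In particular $u$ comes from $v=-\ell^{-2}z$. The functions $\sqrt\chi\,v$ are dense, so $J$ and $J_r$ have the same saddle points and the same lower value. The upper value of $J_r$ is at least that of $J$.

We shall use bounds of the form

$$
2F(h+f)\le(\gamma_1\|f\|+\beta)^2\qquad\text{for all }f\in L^2(Q)^2. \tag{2.5}
$$

By (2.1) and Poincaré's inequality, (2.5) always holds with $\gamma_1=\gamma_*$ and $\beta=C(1+\|h\|_*)$.

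**Lemma 2.1.** *a) If (2.5) holds with $\gamma_1<\gamma$, every saddle point satisfies*

$$
\|\psi\|\le\frac{\beta}{\gamma-\gamma_1},\qquad \ell\|u\|\le\frac{\gamma\beta}{\gamma-\gamma_1}.
$$

*b) Two saddle points for the same $h$ have the same adjoint state in $\mathcal O\times(0,T)$.*

*c) Let $\gamma>\gamma_*$. If $h_j\rightharpoonup h$ in $\mathcal H$ and $(\psi_j,u_j)$ is a saddle point for $h_j$, a subsequence converges strongly to a saddle point for $h$.*

*d) If $\gamma>\gamma_*$ and $h\in\mathcal N(\gamma,\ell)$, then (1.3) holds.*

*Proof.* a) From $J(0,u)\le J(\psi,0)$ and $F\ge0$ we get

$$
\gamma^2\|\psi\|^2+\ell^2\|u\|^2\le(\gamma_1\|\psi\|+\beta)^2,
$$

which gives both bounds.

b) If $(\psi_1,u_1)$ and $(\psi_2,u_2)$ are saddle points, so is $(\psi_1,u_2)$. By (2.4), $\gamma^2\sqrt\chi\,\psi_1=-\ell^2u_2=\gamma^2\sqrt\chi\,\psi_2$.

c) The sequence is bounded by a). Along a weakly convergent subsequence the adjoint states converge strongly, and by (2.4) so do $\psi_j$ and $u_j$. The saddle inequalities pass to the limit.

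d) The function $\psi\mapsto\inf_uJ$ is weakly sequentially upper semicontinuous, is nonnegative at $0$, and tends to $-\infty$ at infinity. The function $u\mapsto\sup_\psi J$ is weakly sequentially lower semicontinuous, finite at $0$, and coercive. The first therefore has a maximizer and the second a minimizer. If the two values were equal, these would form a saddle point. ∎

### 2.2. Existence results

*Proof of Theorem 1.2 i).* Let $R\ge1$. Under either bound on $h$, the energy identity and Ladyzhenskaya's inequality give, for $y=y(h+f)$,

$$
\|y\|_{L^\infty(0,T;H)}+\|\nabla y\|\le C(R+\|f\|).
$$

Hence (2.5) holds with $\gamma_1=C$ and $\beta=CR$. For $w=G_ya$ we have

$$
\frac d{dt}\|w\|_H^2+\|w\|_V^2\le C\|y\|_V^2\|w\|_H^2+C\|a\|_{V'}^2 .
$$

If $\|\psi\|,\|u\|\le1$, it follows that $\|G_ya\|_{L^4(Q)}\le e^{CR^2}\|a\|_*$. By duality, $\|\nabla z\|\le e^{CR^2}$. Then (2.3) bounds the norm of $K$ by $e^{CR^2}$.

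For $\gamma,\ell\ge e^{CR^2}$, with a larger $C$, the cost is therefore strictly concave–convex on the product of the unit balls. It has a unique saddle point $(\bar\psi,\bar u)$ there [5, Chapter VI]. By (2.5), we also have $J(\psi,\bar u)<J(0,\bar u)$ for $\|\psi\|>1$, and $J(\bar\psi,u)>J(\bar\psi,0)$ for $\|u\|>1$. So this saddle point is global. By Lemma 2.1 a), there is none outside the balls. ∎

If the players may randomize, the threshold does not depend on $h$.

**Proposition 2.1.** *Let $\gamma>\gamma_*$, $\ell>0$ and $h\in\mathcal H$. There are independent bounded random variables $\boldsymbol\psi,\boldsymbol u$ such that*

$$
\mathbb EJ(\psi,\boldsymbol u)\le\mathbb EJ(\boldsymbol\psi,\boldsymbol u)\le\mathbb EJ(\boldsymbol\psi,u)\qquad\text{for all }\psi,u.
$$

*Proof.* Restrict both players to closed balls of radius $\rho$. These are compact and metrizable for the weak topology, so the probability measures on them form compact convex sets. The expected cost is affine and upper semicontinuous in the law of $\psi$, and affine and lower semicontinuous in the law of $u$. The minimax theorem [7] gives a saddle point $(\boldsymbol\psi,\boldsymbol u)$.

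The proof of Lemma 2.1 a), with Minkowski's inequality, bounds $\mathbb E\|\boldsymbol\psi\|^2$ and $\mathbb E\|\boldsymbol u\|^2$ independently of $\rho$. By (2.5), there is then $\rho_0$, independent of $\rho$, such that

$$
\mathbb EJ(\psi,\boldsymbol u)<\mathbb EJ(0,\boldsymbol u)\ \text{ if }\|\psi\|>\rho_0,\qquad \mathbb EJ(\boldsymbol\psi,u)>\mathbb EJ(\boldsymbol\psi,0)\ \text{ if }\|u\|>\rho_0 .
$$

Take $\rho=\rho_0$. ∎

## 3. Generic uniqueness of the state

Fix a disc $\omega_0\Subset\omega\cap\mathcal O_d$ which is either contained in $\mathcal O$ or disjoint from it. Let $\mathcal S$ be the set of $h\in\mathcal H$ having two saddle points whose states differ in $\omega_0\times(0,T)$.

**Proposition 3.1.** *For every finite-dimensional subspace $E\subset\mathcal H$, the set $\mathcal S+E$ is meagre in $\mathcal H$.*

By Lemma 2.1 b), two saddle points satisfy infinitely many scalar relations. We shall show that infinitely many such relations are independent as $h$ varies. The use of transversality for the Navier–Stokes equations is classical; see [13].

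### 3.1. Two auxiliary lemmas

We call $g$ *critical for $h$* if $g=h+\kappa z(g)$. Given forces $g_1,g_2$, we write $y_i,z_i,G_i,m_i,K_i$ for the associated objects.

**Lemma 3.1.** *Let $\mathcal B$ be a subspace of $L^2(Q)^2$. Let $\mathcal Z$ be a set of triples $(h,g_1,g_2)$ such that $g_1,g_2$ are critical for $h\in\mathcal H$ and $z_1-z_2\perp\mathcal B$. Suppose that, at each point of $\mathcal Z$ and for all bounded operators $M_1,M_2$, the form*

$$
((K_1-K_2)a,b)+(M_1K_1a,K_1b)-(M_2K_2a,K_2b) \tag{3.1}
$$

*has infinite rank on $\mathcal H\times\mathcal B$. Then $\{h:(h,g_1,g_2)\in\mathcal Z\}+E$ is meagre for every finite-dimensional subspace $E\subset\mathcal H$.*

*Proof.* By separability it suffices to work near one point of $\mathcal Z$. Choose finite-rank operators $N_i$ such that $I-\kappa K_i+N_i$ has an inverse $C_i$. The map $g\mapsto g-\kappa z(g)+N_ig$ then has a smooth local inverse $\Gamma_i$ near $g_i$. Every nearby triple in $\mathcal Z$ has the form

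$$
\big(h,\ \Gamma_1(h+\nu_1),\ \Gamma_2(h+\nu_2)\big),\qquad \nu_i\in\operatorname{ran}N_i .
$$

In these coordinates, the derivative of $z_1-z_2$ with respect to $h$ at the base point is $K_1C_1-K_2C_2$. Since $C_i=I+C_i\kappa K_i-C_iN_i$, the associated form differs by a form of finite rank from (3.1) with $M_i=C_i\kappa$. So it has infinite rank.

Take $d>\dim E+\operatorname{rank}N_1+\operatorname{rank}N_2$. We can choose $b_1,\dots,b_d\in\mathcal B$ such that the equations $(z_1-z_2,b_j)=0$ locally define a smooth submanifold $\mathcal M$ of codimension $d$ in the space of $(h,\nu_1,\nu_2)$. The map $\mathcal M\times E\to\mathcal H$, $(h,\nu_1,\nu_2,e)\mapsto h+e$, is Fredholm of negative index. Its image is meagre by the Sard–Smale theorem [14]. ∎

We shall test (3.1) on forces that oscillate in time. We complexify all spaces, which does not change ranks.

**Lemma 3.2.** *Let $y\in W$, and let $f\in L^2(Q)^2$ vanish near $t=0$ and $t=T$, with $Pf\in H^1(0,T;V')$. As $n\to\infty$,*

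$$
\|in\,G_y(e^{int}f)-e^{int}Pf\|\to0,\qquad \|G_y^*(e^{int}f)\|=O(1/n).
$$

*Proof.* First let $y=0$, and extend $f$ by zero in time. The function $in\,e^{-int}G_0(e^{int}f)$ is the restriction to $(0,T)$ of the function with Fourier transform

$$
in\,(i(n+\tau)+A)^{-1}P\hat f(\tau).
$$

For $|\tau|\le n/2$, the multiplier has norm at most $2$ and tends strongly to the identity. For $|\tau|>n/2$, the expression is bounded by $2|\tau|\,\|A^{-1}P\hat f(\tau)\|_H$, which is square integrable. This proves the first claim for $G_0$. Time reversal gives the second.

In general,

$$
G_y=G_0-(G_yB_y)G_0,\qquad G_y^*=G_0^*-(B_yG_y)^*G_0^* .
$$

The operator $B_yG_y$ is bounded on $L^2(Q)^2$, which gives the second claim.

The operator $G_yB_y$ extends to a compact operator on $L^2(0,T;H)$. Indeed, its adjoint is $\varphi\mapsto-2P[(DG_y^*\varphi)y]$, where $y\in L^6(Q)$ and $DG_y^*$ is compact into $L^3(Q)$. Since $nG_0(e^{int}f)\rightharpoonup0$, the first claim follows. ∎

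### 3.2. Proof of Proposition 3.1

By (2.4) and Lemma 2.1 b), each $h\in\mathcal S$ has critical forces $g_1,g_2$ of one of two kinds:

- **(I)** $z_1=z_2$ in $\mathcal O\times(0,T)$, but $Dz_1\not\equiv Dz_2$ in $\omega_0\times(0,T)$;
- **(II)** $Dz_1=Dz_2$ in $\omega_0\times(0,T)$, but $Y:=y_1-y_2\not\equiv0$ there.

We apply Lemma 3.1 to each kind. Let $\theta,\tilde\theta\in C_c^\infty(0,T)$ be real, and let $e\in C_c^\infty(\omega_0)^2$ be real and solenoidal. Put

$$
w_n=\theta(t)e^{int}e(x),\qquad a_n=(\partial_t-\Delta)w_n+\nabla\cdot(y_2\otimes w_n+w_n\otimes y_2)\in\mathcal H .
$$

Then $G_2a_n=w_n$ and $G_1a_n=w_n-G_1B_Yw_n$. Because $Y$ and $z_i$ belong to $W$, Lemma 3.2 applies to $\theta B_Ye$ and to $\theta m_ie$. Consequently

$$
\|G_1B_Yw_n\|+\|K_1a_n\|+\|K_2a_n\|=O(1/n). \tag{3.2}
$$

In both cases we shall obtain a form $\int_0^T\phi\,\theta\tilde\theta\,dt$ as a limit of multiples of (3.1), evaluated on forces that depend linearly on $\theta$ and $\tilde\theta$. If $\phi\not\equiv0$, this limit has infinite rank, and hence so does (3.1).

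**Pairs of kind (I).** These occur only if $\omega_0\cap\mathcal O=\emptyset$. We use the fact that a localized force acts at a distance through the pressure, which is also exploited in [9].

Take $\mathcal B=L^2(\mathcal O\times(0,T))^2$ and $b_n=in\,\tilde\theta e^{int}b$, with $b\in C_c^\infty(\mathcal O)^2$ real. By Lemma 3.2,

$$
G_ib_n=\tilde\theta e^{int}Pb+o(1)\quad\text{in }L^2(Q)^2,
$$

so $K_ib_n$ is bounded. Also $m_1G_1B_Yw_n\to0$, because $m_1G_1$ is compact and $B_Yw_n\rightharpoonup0$. With (3.2), the form (3.1) at $(a_n,b_n)$ therefore converges to $\int\phi\,\theta\tilde\theta$, where

$$
\phi(t)=2\int_{\omega_0}e\cdot S\,Pb\,dx,\qquad S=D(z_1-z_2)(t).
$$

Suppose that $\phi\equiv0$ for all $e$ and $b$. In $\omega_0$ we have $Pb=-\nabla q$, where $\Delta q=\nabla\cdot b$ in $\Omega$ and $\partial_nq=0$ on $\partial\Omega$. Thus $\operatorname{curl}(S\nabla q)=0$ in $\omega_0$. For almost every $t$ we have $S\in H^1(\Omega)$. Using a countable dense set of fields $b$, we obtain, at almost every $(x,t)$, a linear relation satisfied by all the pairs $(\nabla q(x),\nabla^2q(x))$.

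These pairs fill the space of all pairs consisting of a vector and a traceless symmetric matrix. To see this, suppose that such a pair $(c,M)$ is orthogonal to all of them. Let $\mathcal G$ be the Neumann function of $\Omega$. Then

$$
x'\mapsto(c\cdot\nabla_x+M:\nabla_x^2)\,\mathcal G(x,x')
$$

is harmonic in $\Omega\setminus\{x\}$ and has zero gradient in $\mathcal O$, so it is constant. Its singular part is a nonzero multiple of $(c\cdot\nabla_x+M:\nabla_x^2)\log|x-x'|$. This forces $M=0$, and then $c=0$.

We may therefore take $\nabla q(x)=0$ and $\nabla^2q(x)=M$, with $M$ any traceless symmetric matrix. The relation says that $S(x)M$ is symmetric. So $S(x)$ commutes with every such $M$ and is a multiple of the identity. Being traceless, it vanishes. This contradicts (I).

**Pairs of kind (II).** Take

$$
\mathcal B=\{\nabla\cdot\Sigma:\ \Sigma=\Sigma^{\mathsf T}\in L^2(0,T;H_0^1(\omega_0))^{2\times2}\},
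$$

so that $z_1-z_2\perp\mathcal B$. Let $\tilde e=\Delta e'=2\nabla\cdot De'$, with $e'\in C_c^\infty(\omega_0)^2$ real and solenoidal. Put

$$
\tilde w_n=\tilde\theta e^{int}\tilde e,\qquad b_n=(\partial_t-\Delta)\tilde w_n+\nabla\cdot(y_1\otimes\tilde w_n+\tilde w_n\otimes y_1)\in\mathcal B .
$$

Then $G_1b_n=\tilde w_n$ and $G_2b_n=\tilde w_n+G_2B_Y\tilde w_n$. As in (3.2), $\|K_ib_n\|=O(1/n)$. The last two terms of (3.1) are thus $O(n^{-2})$.

In $\omega_0$ we have $m_1=m_2=:m$, whence

$$
((K_1-K_2)a_n,b_n)=-(G_1B_Yw_n,m\tilde w_n)-(mw_n,G_2B_Y\tilde w_n).
$$

By Lemma 3.2, $in$ times (3.1) converges to $\int\phi\,\theta\tilde\theta$, where now

$$
\phi(t)=\int_{\omega_0}\big(me\cdot B_Y\tilde e-m\tilde e\cdot B_Ye\big)\,dx .
$$

Suppose that $\phi\equiv0$ for all $e$ and $\tilde e$. By separability, the exceptional set of times can be taken independent of these fields. For a unit vector $\eta$ and $\varphi\in C_c^\infty(\omega_0)$, choose

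$$
e=k^{-1}\nabla^\perp\big(\varphi\sin(k\eta\cdot x)\big),\qquad \tilde e=k^{-3}\Delta\nabla^\perp\big(\varphi\cos(k\eta\cdot x)\big).
$$

As $k\to\infty$, these fields equal $\varphi\eta^\perp\cos(k\eta\cdot x)$ and $\varphi\eta^\perp\sin(k\eta\cdot x)$, up to uniform errors $O(1/k)$. By density, $P$ changes a wave of this type with any fixed $L^2$ amplitude by $o(1)$. Hence, in $L^2(\Omega)^2$,

$$
k^{-1}B_Y\tilde e=(Y\cdot\eta)\,e+o(1),\qquad k^{-1}B_Ye=-(Y\cdot\eta)\,\tilde e+o(1).
$$

Dividing $\phi(t)=0$ by $k$ and passing to the limit gives

$$
\int_{\omega_0}(\eta^\perp\cdot m\eta^\perp)(Y\cdot\eta)\,\varphi^2\,dx=0 .
$$

So, almost everywhere in $\omega_0\times(0,T)$, the polynomial $\eta\mapsto(\eta^\perp\cdot m\eta^\perp)(Y\cdot\eta)$ vanishes identically. Its first factor does not, because $\operatorname{tr}m=2\mu$ in $\omega_0\subset\mathcal O_d$. Therefore $Y=0$ there, which contradicts (II).

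Lemma 3.1 thus applies to both kinds, and the proposition follows. ∎

## 4. A flow with a large adjoint state

**Proposition 4.1.** *For every small $r>0$ there are a number $\Lambda$ with $1\le\Lambda\le C\log(1/r)$ and a solenoidal field $U\in C^\infty(\overline Q)^2$ with the following properties.*

*a) $U$ vanishes for $t\le T-\tau$, where $\tau=(\Lambda+1)r^2$, and outside a disc of radius $Cr$ compactly contained in $\omega_0$. Moreover $|\partial_t^i\nabla^jU|\le C_{ij}r^{-1-2i-j}$. The constants do not depend on $r$.*

*b) For each $C_0$ there is $r_0>0$ such that, if $r<r_0$ and $y\in W$ satisfies $\|y-U\|_{L^\infty(0,T;V)}\le C_0$, then the solution of (2.2) satisfies $\|z\|\ge1/r$.*

In this section $|\cdot|_2$ is the norm of $L^2(\mathbb R^2)^2$, and $H_\infty$ is the subspace of solenoidal fields.

### 4.1. Construction

Let $\bar u$ be the unstable vortex of Lemma 7.1. The adjoint of the linearized operator on $H_\infty$ is

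$$
\mathcal LZ=\Delta Z+2P[(DZ)\bar u].
$$

The spectral radius of $e^{\mathcal L}$ exceeds $1$, and $e^{s\mathcal L}-e^{s\Delta}$ is compact by Lemma 7.2. Hence the spectrum of $e^{\mathcal L}$ outside the closed unit disc consists of isolated eigenvalues of finite multiplicity.

Let $\Pi$ be the Riesz projection onto those of maximal modulus. It is real, nonzero and of finite rank. It commutes with the semigroup, and $\mathcal L$ is invertible on its range. There are $0<a'<a$ and $C_1$ such that, for $s\ge0$,

$$
|e^{s\mathcal L}\Pi Z|_2\ge C_1^{-1}e^{as}|\Pi Z|_2,\qquad |e^{s\mathcal L}(I-\Pi)Z|_2\le C_1e^{a's}|(I-\Pi)Z|_2. \tag{4.1}
$$

Put $\varkappa=\|\Pi\|+\|I-\Pi\|$, and fix an integer $n\ge1$ with

$$
C_1^{-1}e^{an}-7\varkappa\ge\max\{2,\ C_1e^{a'n}+7\varkappa\}. \tag{4.2}
$$

We next modify the vortex so that it excites its own adjoint instability. Let

$$
\Phi(X,s)=\bar u(X)+\epsilon\,\theta(s)e(X),
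$$

where $\theta\in C_c^\infty(0,1)$, and $e\in C_c^\infty(\mathbb R^2)^2$ is solenoidal with $\Pi e\ne0$. Let $Z^\epsilon$ solve

$$
Z_s-\Delta Z=2P[(DZ)\Phi]+\Phi\quad\text{in }\mathbb R^2,\qquad Z(0)=0 .
$$

For $s\ge1$,

$$
\Pi Z^\epsilon(s)=e^{(s-1)\mathcal L}\zeta^\epsilon-\mathcal L^{-1}\Pi\bar u,\qquad \zeta^\epsilon:=\Pi Z^\epsilon(1)+\mathcal L^{-1}\Pi\bar u .
$$

We have

$$
\partial_\epsilon\zeta^\epsilon\big|_{\epsilon=0}=\Pi\int_0^1\theta(s)\,e^{(1-s)\mathcal L}P\big[e+2(DZ^0(s))e\big]\,ds .
$$

Since $Z^0(s)\to0$ in $H^1$ as $s\to0$, this tends to $e^{\mathcal L}\Pi e\ne0$ when $\theta\ge0$ concentrates at $0$ with integral one. We can therefore fix $\theta$ and $\epsilon$ with $\zeta^\epsilon\neq0$. Writing $Z^\infty=Z^\epsilon$, we get from (4.1)

$$
|\Pi Z^\infty(s)|_2\ge ce^{as}-C,\qquad |(I-\Pi)Z^\infty(s)|_2\le Ce^{a's}. \tag{4.3}
$$

Introduce the variables $X=(x-x_r)/r$ and $s=(T-t)/r^2$. We choose $x_r$ in the disc concentric with $\omega_0$ of half its radius, in such a way that

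$$
\int_0^{r^{-1/2}}\!\!\int_{|X|<r^{-1/2}}|r\,y_d1_{\mathcal O_d}|^2\,dX\,ds\le Cr^{1/2}. \tag{4.4}
$$

This is possible because, by (1.2), the average of the left-hand side over $x_r$ is at most $Cr^2(r^{-1/2})^3$.

Let $\vartheta$ be smooth, equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. Set

$$
\Lambda=n\lceil5\log_2(1/r)\rceil,\qquad U(x,t)=r^{-1}\vartheta(s-\Lambda)\,\Phi(X,s).
$$

Property a) is immediate.

### 4.2. Proof of Proposition 4.1 b)

Let $w=y-U$, and write $z(x,t)=\mu rZ(X,s)$. In $\Omega_r\times(0,\Lambda)$, where $\Omega_r=(\Omega-x_r)/r$, the solenoidal field $Z$ solves

$$
Z_s-\Delta Z+\nabla\pi=2(DZ)(\Phi+\tilde w)+\Phi+\tilde f,\qquad Z|_{\partial\Omega_r}=0,\qquad Z(0)=0, \tag{4.5}
$$

with $\tilde w=rw$ and $\tilde f=r(w-y_d)1_{\mathcal O_d}$. We extend these fields by zero. From now on, constants may depend on $C_0$. By scaling and (1.2),

$$
\sup_s\|\tilde w(s)\|_{L^4}\le Cr^{1/2},\qquad \int_0^s|\Phi+\tilde f|_2^2\,ds'\le Cs. \tag{4.6}
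$$

By (4.4) and (4.6), $\tilde f\rightharpoonup0$ in $L^2$ on bounded intervals of $s$ as $r\to0$, for any admissible choice of the fields $w$.

The energy estimate bounds the propagators of the homogeneous part of (4.5), over a time $s$, by $e^{Cs}$. Let $\mathcal T_k$ be the propagator from $kn$ to $(k+1)n\le\Lambda$, with $k\ge1$. Duhamel's formula and (4.6) give, with some $C_2\ge1$,

$$
|Z((k+1)n)-\mathcal T_kZ(kn)|_2\le b_k:=C_2(k+1). \tag{4.7}
$$

For small $r$ we claim that, uniformly in $k$ and $w$,

$$
|\mathcal T_k\zeta-e^{n\mathcal L}\zeta|_2\le3|\zeta|_2 \tag{4.8}
$$

for every initial state $\zeta$ in $\Omega_r$. Otherwise there are $r_j\to0$ and unit vectors $\zeta_j\rightharpoonup\zeta$ violating (4.8). Lemma 7.2 and the compactness of $e^{n\mathcal L}-e^{n\Delta}$ give

$$
\mathcal T_{k_j}\zeta_j=Y_j(n)+(e^{n\mathcal L}-e^{n\Delta})\zeta_j+o(1),
$$

where $Y_j$ is the Stokes flow of $\zeta_j$ in $\Omega_{r_j}$. The left-hand side of (4.8) is then at most $2+o(1)$, a contradiction.

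Put $p_k=|\Pi Z(kn)|_2$ and $q_k=|(I-\Pi)Z(kn)|_2$. For each fixed $k_0$, Lemma 7.2 and (4.6) give, for small $r$,

$$
|Z(k_0n)-Z^\infty(k_0n)|_2\le Ck_0 .
$$

Here $C$ does not depend on $k_0$, since the two Stokes flows in that lemma are bounded by the time integrals of the norms of their sources. By (4.3), we can fix $k_0$ so large that, for small $r$,

$$
\max\{q_k,b_k\}\le p_k \tag{4.9}
$$

holds at $k=k_0$.

If (4.9) holds at some $k$, then (4.1), (4.7) and (4.8) yield

$$
p_{k+1}\ge(C_1^{-1}e^{an}-7\varkappa)\,p_k,\qquad q_{k+1}\le(C_1e^{a'n}+7\varkappa)\,p_k .
$$

By (4.2), $p_{k+1}\ge2p_k$ and (4.9) holds at $k+1$. Induction up to $k=\Lambda/n$ gives $|Z(\Lambda)|_2\ge cr^{-5}$.

Finally, $|Z(\Lambda)|_2\le C(|Z(s)|_2+\Lambda)$ for $\Lambda-1\le s\le\Lambda$. Hence, for small $r$,

$$
\|z\|\ge\mu r^3\Big(\int_{\Lambda-1}^\Lambda|Z|_2^2\,ds\Big)^{1/2}\ge cr^{-2}\ge\frac1r. \qquad∎
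$$

## 5. Proof of the main results

Let $\gamma>\gamma_*$, $\ell>0$, $h_0\in\mathcal H$ and $0<\varepsilon\le1$. Let $U$ be given by Proposition 4.1, with $r$ small. For $0\le\sigma\le1$, define

$$
h^\sigma=\sigma(U_t-\Delta U)+\sigma^2(U\cdot\nabla)U,\qquad \mathcal Cw=(U\cdot\nabla)w+(w\cdot\nabla)U .
$$

Both fields are supported in $\omega_0$, and $\mathcal Cw$ depends only on the values of $w$ there.

The field $U_t$ has zero mean and is supported in a disc of radius $Cr$. Therefore

$$
\|h^\sigma(t)\|_{V'}\le C\big(r\|U_t\|_{L^2}+\|\nabla U\|_{L^2}+\|U\|_{L^4}^2\big)\le C/r .
$$

Integrating in time, and using also the pointwise bounds on $U$, we obtain

$$
\|h^\sigma\|_*\le C\sqrt\Lambda,\qquad \|h^\sigma\|_{L^q(Q)}\le C\Lambda\,r^{4/q-3}. \tag{5.1}
$$

On $\mathcal H$ we use the auxiliary norm

$$
N(\xi)=\|\xi\|_*+\|\xi\|_{L^{4/3}(Q)}+r\|\xi\|.
$$

Since $\|\nabla^jU(t)\|_{L^q}\le Cr^{2/q-1-j}$, the norms of $\mathcal Cw(t)$ in $V'$, $L^{4/3}$ and $L^2$ are bounded by $C\|w(t)\|_V$ times $r^{-1/2}$, $r^{-1}$ and $r^{-3/2}$, respectively. Hence

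$$
N(\mathcal Cw)\le C\Lambda\sqrt r\,\|w\|_{L^\infty(0,T;V)}. \tag{5.2}
$$

We shall prove that, for small $r$, the set

$$
\mathcal A=\{h_0+h^\sigma+\xi:\ 0\le\sigma\le1,\ \xi\in\mathcal H,\ N(\xi)\le2\varepsilon\}
$$

meets $\mathcal N(\gamma,\ell)$. Suppose instead that every $h\in\mathcal A$ has a saddle point.

**Step 1. Bounds independent of $r$.** Let $h\in\mathcal A$. On $(0,T-\tau)$, where $h^\sigma=0$, we use the dissipation term in (2.1). On $(T-\tau,T)$ we use the bound on $\|y(t)\|_H$ and (5.1). This gives

$$
\|y(h+f)\|\le\big(\lambda_1^{-1}+\sqrt{\tau/\lambda_1}\big)\|f\|+C\big(1+\sqrt{\tau\Lambda}\big).
$$

For small $r$, (2.5) therefore holds with $\gamma_1=(\gamma+\gamma_*)/2$ and with a constant $\beta$ independent of $r,\gamma,\ell$. By Lemma 2.1 a), all saddle points for controls in $\mathcal A$ satisfy

$$
\|\psi\|\le\frac{2\beta}{\gamma-\gamma_*},\qquad \|u\|\le\frac{2\gamma\beta}{\ell(\gamma-\gamma_*)}. \tag{5.3}
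$$

Let $\rho$ be the resulting bound on $\|\psi+\sqrt\chi\,u\|$, and put

$$
C_0=\sup\big\{\|y(g)\|_{L^\infty(0,T;V)}:\ \|g\|\le\|h_0\|+\rho+2\big\}.
$$

This constant does not depend on $r$. We now fix $r$ so small that, in addition,

$$
r<r_0(C_0),\qquad C\Lambda\sqrt r\,C_0\le\frac\varepsilon2,\qquad \frac1r>\frac{2\beta\gamma^2}{\gamma-\gamma_*}, \tag{5.4}
$$

where $C$ is the constant in (5.2).

**Step 2. A finite-dimensional family.** Choose $0<\delta\le1$ such that $\|\xi\|\le\delta$ implies $N(\xi)\le\varepsilon/4$.

The set $\mathcal A$ is bounded in $\mathcal H$, so the states $y$ of its saddle points are bounded in $W$. The fields $\sigma\,\mathcal C(y-\sigma U)$ then form a relatively compact subset of $\mathcal H$. Choose a finite-dimensional subspace $E\subset\mathcal H$, containing $U_t-\Delta U$ and $(U\cdot\nabla)U$, whose orthogonal projection $\pi_E$ moves each of these fields by at most $\delta$.

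By Proposition 3.1 and Baire's theorem, there is $k\in\mathcal H$ with $\|k\|\le\delta$ such that $h_0+k+E$ does not meet $\mathcal S$. Let $\mathcal D=\{\xi\in E:N(\xi)\le\varepsilon\}$. For $(\sigma,\xi)\in[0,1]\times\mathcal D$, the control

$$
h(\sigma,\xi)=h_0+k+h^\sigma+\xi
$$

belongs to $\mathcal A\setminus\mathcal S$. It has a saddle point, and the corresponding state $y$ is uniquely determined in $\omega_0\times(0,T)$. We may therefore define

$$
\Theta(\sigma,\xi)=\pi_E\big[\sigma\,\mathcal C(y-\sigma U)\big]\in E .
$$

By this uniqueness and Lemma 2.1 c), the map $\Theta$ is continuous.

**Step 3. The degree argument.** Suppose that $\xi=\Theta(\sigma,\xi)$. Take a saddle point $(\psi,u)$ for $h(\sigma,\xi)$, with state $y$, and put $w=y-\sigma U$. Expanding the convective term shows that $w=y(g)$, where

$$
g=h_0+k+\psi+\sqrt\chi\,u+(\xi-\sigma\,\mathcal Cw).
$$

The last term has norm at most $\delta$. Thus $\|g\|\le\|h_0\|+\rho+2$, and

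$$
\|y-\sigma U\|_{L^\infty(0,T;V)}\le C_0. \tag{5.5}
$$

By (5.2) and (5.4),

$$
N(\xi)\le N(\mathcal Cw)+\varepsilon/4\le3\varepsilon/4 .
$$

So no map $\Theta(\sigma,\cdot)$ has a fixed point on $\partial\mathcal D$. Since $\Theta(0,\cdot)=0$, homotopy invariance of the Brouwer degree gives a fixed point of $\Theta(1,\cdot)$.

At this fixed point, (5.5) and Proposition 4.1 b) give $\|z\|\ge1/r$. But $z=\gamma^2\psi$, so (5.3) and (5.4) give $\|z\|<1/r$. This contradiction proves that $\mathcal A$ meets $\mathcal N(\gamma,\ell)$.

**End of the proof of Theorem 1.1.** For $q<4/3$, the control just found satisfies

$$
\|h-h_0\|_{L^q(Q)}\le C\varepsilon+Cr^{4/q-3}\log(1/r).
$$

Choosing first $\varepsilon$ and then $r$ small proves density. Openness and (1.3) follow from Lemma 2.1 c) and d). ∎

**End of the proof of Theorem 1.2.** It remains to prove ii). Take $h_0=0$ and $\varepsilon=1$. For $\gamma\ge2\gamma_*$ and $\ell\ge1$, the bounds (5.3) imply $\|\psi\|\le4\beta/\gamma$ and $\|u\|\le4\beta$.

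Thus $\rho$, $C_0$ and all the smallness conditions on $r$ can be taken independent of $\gamma$ and $\ell$, except for the last one in (5.4). That one holds if $1/r>4\beta\gamma$. For any fixed $c>0$, all the conditions are therefore met by $r=e^{-2cR^2}$, provided $R$ is large and $\gamma\le e^{cR^2}$.

By (5.1), the resulting $h\in\mathcal N(\gamma,\ell)$ satisfies

$$
\|h\|_*\le C\sqrt c\,R+2,
$$

with $C$ independent of $c$. Choose $c$ so that $C\sqrt c\le1/2$, and then $R_0>4$ large. Then $\|h\|_*<R$. Since $\mathcal N(\gamma,\ell)$ is open, we may replace $h$ by a nearby element of $C_c^\infty(\omega\times(0,T))^2$. ∎

## 6. Conclusion and open problems

Under (1.2), the response of the follower and the disturbance is never defined on the whole space of leader controls, however large the penalties are. This is consistent with the local null controllability theorem of [11], which needs a saddle point for only one leader control. By Theorem 1.1, that control is a limit in $L^q$, $q<4/3$, of controls that have none.

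The leader's optimization problem should therefore be posed on $\mathcal H\setminus\mathcal N(\gamma,\ell)$. For $\gamma>\gamma_*$, Lemma 2.1 c) shows that the controls having a saddle point with $y(T)=0$ form a weakly sequentially closed set. A null control of minimal norm thus exists whenever this set is nonempty.

Several questions remain.

- The proof does not estimate the gap in (1.3). Is it unbounded as $h$ varies?
- For $h\in\mathcal N(\gamma,\ell)$, at least one player in Proposition 2.1 must randomize. Are there leader controls for which both must?
- The condition $\omega\cap\mathcal O_d\ne\emptyset$ enters in both Sections 3 and 4. Can it be removed?
- In three dimensions the state must be selected among weak solutions, and the smooth dependence used in Section 3 is unavailable. Does Theorem 1.1 hold for every such selection?

## 7. Appendix: some technical results

The first lemma adds viscosity to Vishik's instability, following the perturbative idea of [1, Section 3].

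**Lemma 7.1.** *There is a solenoidal $\bar u\in C_c^\infty(\mathbb R^2)^2$ such that the operator $w\mapsto\Delta w-B_{\bar u}w$ on $H_\infty$ has an eigenvalue with positive real part.*

*Proof.* We use the following result, from [1, Proposition 2.2 and its proof], which rests on [16]. There are a smooth compactly supported vortex $u_0=\zeta(|x|)x^\perp$ and an integer $j$, $|j|\ge2$, such that the linearized Euler operator

$$
\varpi\mapsto-ij\zeta\varpi+\mathcal K\varpi,\qquad \mathcal K\varpi=-w[\varpi]\cdot\nabla\operatorname{curl}u_0,
$$

has an eigenvalue $\lambda_0$ with $\operatorname{Re}\lambda_0>0$. It acts on the functions in $L^2(\mathbb R^2)$ of the form $g(|x|)e^{ij\arg x}$, and $\mathcal K$ is compact there. The velocity $w[\varpi]$ is solenoidal, has curl $\varpi$ and gradient in $L^2$, and is equivariant under rotation by $2\pi/|j|$.

Let $T_\nu=\nu\Delta-ij\zeta$. For $\operatorname{Re}\lambda>0$, the resolvent $(\lambda-T_\nu)^{-1}$ has norm at most $1/\operatorname{Re}\lambda$. For $\varpi\in H^2$,

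$$
(\lambda-T_\nu)^{-1}(\lambda-T_0)\varpi=\varpi+\nu(\lambda-T_\nu)^{-1}\Delta\varpi,
$$

so the resolvents converge strongly as $\nu\to0$. Since $\mathcal K$ is compact, the analytic families

$$
M_\nu(\lambda)=I-(\lambda-T_\nu)^{-1}\mathcal K
$$

converge in norm, locally uniformly in $\lambda$.

The operator $M_0(\lambda)$ is invertible for large $\operatorname{Re}\lambda$ and is not invertible at $\lambda_0$. By the analytic Fredholm theorem, it is invertible on a small circle around $\lambda_0$. Suppose that $M_\nu$ were invertible throughout the enclosed disc along a sequence $\nu\to0$. The maximum principle would bound $M_\nu(\lambda_0)^{-1}$ uniformly, and $M_0(\lambda_0)$ would be invertible. Hence, for small $\nu>0$, the operator $T_\nu+\mathcal K$ has an eigenfunction $\varpi$ with eigenvalue $\lambda$, $\operatorname{Re}\lambda>0$.

Let $w=w[\varpi]$ and $\tilde w=-(\lambda-\nu\Delta)^{-1}B_{u_0}w\in H^2$. The eigenvalue equation gives $\operatorname{curl}\tilde w=\varpi$. Thus $\tilde w-w$ is constant, and it vanishes by equivariance. So $w\in H^2$ and $\nu\Delta w-B_{u_0}w=\lambda w$. Take $\bar u=u_0/\nu$. ∎

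**Lemma 7.2.** *Let each $\Omega_j$ be a smooth bounded domain or $\mathbb R^2$, and suppose that every compact set lies in $\Omega_j$ for large $j$. Let $\Phi$ be smooth with compact support in $\mathbb R^2\times[0,n]$, and let $w_j\to0$ in $L^\infty(0,n;L^4)$. Let $Z_j$ be the solenoidal weak solution, extended by zero, of*

$$
\partial_sZ_j-\Delta Z_j+\nabla\pi_j=2(DZ_j)(\Phi+w_j)+f_j\quad\text{in }\Omega_j\times(0,n),\qquad Z_j|_{\partial\Omega_j}=0 .
$$

*Assume that $Z_j(0)\rightharpoonup Z_0$ and $f_j\rightharpoonup f$ in $L^2$. Let $Z$ solve the same problem in $\mathbb R^2$ with data $Z_0,f$ and with $w_j$ replaced by $0$. Let $Y_j$ and $Y$ solve the Stokes systems in $\Omega_j$ and $\mathbb R^2$ with data $(Z_j(0),f_j)$ and $(Z_0,f)$. Then*

$$
(Z_j-Y_j)(n)\to(Z-Y)(n)\quad\text{strongly in }L^2(\mathbb R^2)^2 .
$$

*Proof.* Ladyzhenskaya's inequality holds with a constant independent of $\Omega_j$. The energy estimates therefore bound $Z_j$ and $Y_j$ in $L^\infty(0,n;L^2)\cap L^2(0,n;H^1)$.

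Their pairings with any compactly supported solenoidal test field are equicontinuous in time. By uniqueness for the limit problems, they converge to $Z$ and $Y$, weakly in $L^2(0,n;H^1)$ and weakly in $L^2$ at each time. Together with the local compactness of $H^1\subset L^2$, this gives strong convergence in $L^2(0,n;L^2_{\rm loc})$.

Put $Z_j'=Z_j-Y_j$ and $Z'=Z-Y$. The energy identity reads

$$
\frac12|Z_j'(n)|_2^2+\int_0^n|\nabla Z_j'|_2^2\,ds=2\int_0^n\!\!\int(DZ_j)(\Phi+w_j)\cdot Z_j'\,dX\,ds .
$$

The term containing $w_j$ tends to zero. The other converges because $\Phi$ has compact support. The limit is $\frac12|Z'(n)|_2^2+\int_0^n|\nabla Z'|_2^2\,ds$, by the energy identity for $Z'$. Both terms on the left are weakly lower semicontinuous, so $|Z_j'(n)|_2\to|Z'(n)|_2$. Weak convergence and convergence of the norms give the result. ∎
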